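\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\FDP}{\mathsf{FDP}}
\newcommand{\pow}{\mathsf{power}}
\newcommand{\lfdr}{\mathsf{lfdr}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\df}{def}
\allowdisplaybreaks

\begin{document}

\title{On Optimal Multiple Testing Over Networks:\\ The Trade-Off Between Bits, Rounds, and Power}
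\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much communication a network needs in order to test many hypotheses with false discovery rate (FDR) control and nearly the power of the oracle. The greedy aggregation method of Pournaderi and Xiang approaches this power with asymptotic FDR control, at a cost that grows with the number $m$ of p-values. We propose price aggregation, which controls the FDR for every $m$. With $Q$ rounds and $\Oc(Q\delta^{-1/(2Q)})$ bits per node, a cost free of $m$, its limiting power is within $\delta$ of the oracle's. This requires identifiable null proportions and a strictly feasible FDR constraint, but the alternatives need not even have densities. We also prove a matching lower bound for arbitrary randomized protocols. In a fixed network, the minimax cost per node is thus of order $\delta^{-1/2}$ with one round, $\delta^{-1/4}$ with two, and $\log(1/\delta)$ when rounds are unrestricted.
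\end{abstract}

\begin{IEEEkeywords}
Distributed multiple testing, finite-sample FDR control, communication complexity, interaction, minimax optimality.
\end{IEEEkeywords}

\section{Introduction}

The false discovery rate (FDR) of Benjamini and Hochberg~\cite{BH} is the standard error criterion for large-scale testing. When the hypotheses come in heterogeneous groups, applying the Benjamini-Hochberg (BH) procedure to the pooled p-values is generally suboptimal. The best rejection regions are level sets of the group-specific local false discovery rates~\cite{CaiSun}.

In a network, each group sits at a different node and communication is costly. The QuTE algorithm~\cite{QuTE} exchanges p-values between neighbors, and sample-and-forward~\cite{SF} approximates pooled BH with $\Oc(\log m)$ bits per node, where $m$ is the total number of p-values. Pournaderi and Xiang~\cite{PX} aim at the optimal regions instead. Their greedy aggregation method selects one interval of null mass $\epsilon$ per round, at $\Oc(\log m)$ bits each. Given consistent estimators of the null proportions and regular densities, it controls the FDR asymptotically, and its power approaches the optimum as $\epsilon\to0$ after an arbitrarily small relaxation of the level~\cite[Proposition~4 and Theorem~7]{PX}. The suggested choices of $\epsilon$ cost $\Oc(m^{1/2}\log m)$ or $\Oc(m^{1/3}\log m)$ bits. More recently, Pournaderi~\cite{P26} has given two-round variants with finite-sample FDR control and $\Oc(m^{1/2}\log m)$ bits, whose power is assessed by simulation. These results leave open how much communication the optimal power requires.

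In this work, we answer this question for every number of rounds. Let $\Lc(B,Q)$ be the minimax asymptotic loss of power when each node sends $B$ bits in total over $Q$ rounds. For a fixed network, our main result (Theorem~\ref{thm:main}) states that
\begin{equation*}
 c\left(\frac{c\,Q}{B}\right)^{2Q}\le \Lc(B,Q)\le C\left(\frac{C\,Q}{B}\right)^{2Q},\qquad B\ge Q\ge1,
\end{equation*}
where $c,C>0$ do not depend on $B$ or $Q$. The upper bound comes from our \emph{price aggregation} method. It treats the FDR constraint as a budget that nodes can trade at a price. In each round, a node describes its convex profit function over the prices still in contention. A message of order $k$ bits reduces the remaining loss by a factor $k^2$.

Several ideas are borrowed. Confidence bounds on false discoveries and the purity condition follow~\cite{GW}. Prices are a classical tool for communication in allocation problems~\cite{NS}, and a logarithmic cost for one-dimensional convex optimization with unlimited rounds appears in~\cite{TL}. Our encoder is a constructive form of Bronshtein's entropy bound for convex functions~\cite{Bron}. The lower bound uses nested curve crossings, in the spirit of the round lower bounds for planar linear programming in~\cite{CC,AKZ}, together with round elimination~\cite{MNSW,SV}. The bounds of~\cite{CC,AKZ} concern exact solutions and are stated in the number of constraints. Here we need the dependence on the accuracy, uniformly in $Q$. We must also cover protocols that meet the error constraint only on average, since randomized compound rules can outperform all fixed regions under FDR control~\cite{NW}.

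We make three contributions. First, price aggregation controls the FDR in finite samples, with arbitrary dependence across nodes. Second, it satisfies a finite-sample power bound at the unrelaxed level. In particular, any communication budget that tends to infinity, however slowly, yields the optimal power. Third, we show that its trade-off between bits, rounds, and power is optimal up to a constant factor in the number of bits.

Section~\ref{sec:back} gives the background and the problem setting. Section~\ref{sec:alg} presents and analyzes the method, and Section~\ref{sec:opt} establishes its optimality. The longer proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{False Discovery Rate and the Oracle Power}

Fix a target level $\alpha\in(0,1)$. Suppose a procedure makes $R$ rejections, $V$ of them false, and let $m_1$ be the number of non-null hypotheses. Then
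\[
\FDP=\frac{V}{R\vee1},\qquad \FDR=\E\,\FDP,\qquad \pow=\E\,\frac{R-V}{m_1\vee1}.
\]
Power is studied in the mixture model of~\cite{PX}. There are $N\ge2$ nodes and $m$ i.i.d.\ hypotheses. A hypothesis belongs to node $i$ with probability $q^{(i)}>0$, and is then null with probability $r_0^{(i)}=1-r_1^{(i)}\in(0,1)$. Its p-value has law $\nu$, the Lebesgue measure on $[0,1]$, if it is null, and an arbitrary unknown law $F_i$ otherwise. Write $G_i=r_0^{(i)}\nu+r_1^{(i)}F_i$ and $r_1^*=\sum_iq^{(i)}r_1^{(i)}$. Since $R-V\le m_1$, every procedure satisfies
\begin{equation}\label{eq:pow}
\big|r_1^*\,\pow-\E(R-V)/m\big|\le\E|r_1^*-m_1/m|\le 1/(2\sqrt m).
\end{equation}

For a tuple $\Gamma=(\Gamma^{(1)},\dots,\Gamma^{(N)})$ of Borel rejection regions, define the null mass, the non-null mass, and the \emph{slack} by
\[
\Vc(\Gamma)=\sum_iq^{(i)}r_0^{(i)}\nu(\Gamma^{(i)}),\qquad
\Tc(\Gamma)=\sum_iq^{(i)}r_1^{(i)}F_i(\Gamma^{(i)}),\qquad
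\Sc=\alpha(\Vc+\Tc)-\Vc .
\]
The limiting FDR of $\Gamma$ is at most $\alpha$ exactly when $\Sc(\Gamma)\ge0$. The oracle power is
\[
\Pc^*(\alpha)=\sup\{\Tc(\Gamma)/r_1^*:\ \Sc(\Gamma)\ge0\}.
\]
This is at least the benchmark of~\cite{PX}, which uses finite unions of intervals. Our power results use two assumptions.

\begin{assumption}\label{as:slack}
There is a tuple $\Gamma^\circ$ with $\Sc(\Gamma^\circ)\ge s$, where $s>0$.
\end{assumption}

\begin{assumption}\label{as:pure}
Each $F_i$ is pure, i.e., there is no $c>0$ with $F_i\ge c\nu$ as measures.
\end{assumption}

Assumption~\ref{as:slack} implies $s\le\alpha r_1^*$. If $\Pc^*(\alpha')>0$ for some $\alpha'<\alpha$, it holds for some $s$. Assumption~\ref{as:pure} is the usual condition under which $r_0^{(i)}$ is identifiable~\cite{GW}. Let $\Mc_s$ be the class of models satisfying both.

\subsection{Distributed Testing: Problem Setting}

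The nodes are connected to a center, which holds no data. We take $m$ to be known to the nodes; otherwise it is obtained by a preliminary exchange of counts, as in~\cite{PX}.

A \emph{$(B,Q)$-protocol} has a prespecified schedule of integers $B_1,\dots,B_Q\ge0$ with $\sum_tB_t\le B$. In round $t$, all nodes simultaneously send $B_t$ bits each to the center, which then replies to every node. After round $Q$, each node rejects a subset of its hypotheses, based on its own data and the replies. Shared and private randomness are allowed. The replies may be arbitrarily long, although ours will be short. Define
\[
\Lc(B,Q)=\inf\ \sup_{\Mc_s}\ \limsup_{m\to\infty}\ \big(\Pc^*(\alpha)-\pow\big),
\]
where the infimum is over sequences of $(B,Q)$-protocols, indexed by $m$, such that $\limsup_m\FDR\le\alpha$ for every model in $\Mc_s$.

\section{Price Aggregation Algorithm}\label{sec:alg}

The parameters are a number of rounds $Q\ge1$, an integer $k\ge2$, and a maximal price $\Lambda>0$. Put
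\[
\zeta=k^{-2Q},\qquad \gamma=\zeta/(2N),\qquad J=\lceil\log_2(2N)\rceil .
\]

\subsection{Local Options (No Communication)}

Let $K$ be the largest power of two not exceeding $m^{1/3}$. Partition $[0,1]$ into the bins $I_j=((j-1)/K,j/K]$, with $0$ added to $I_1$. Set
\[
\beta=\frac{\alpha}{2m},\qquad \alpha_m=\alpha-\beta,\qquad L=\log\frac{2NK}{\beta},\qquad \Delta=\sqrt{\frac{2mL}{K}}+L .
\]
By Bernstein's inequality, a binomial variable with mean at most $m/K$ exceeds its mean by more than $\Delta$ with probability at most $e^{-L}$. The same holds for the lower tail.

Let $n_{ij}$ be the number of p-values of node $i$ in $I_j$. The node computes
\[
\rho_{ij}=\frac{n_{ij}}m,\qquad \bar v_i=\frac{\min_jn_{ij}+2\Delta}{m},\qquad v_{ij}=\min\{\rho_{ij},\bar v_i\}.
\]
For a fractional selection of bins $z\in[0,1]^K$, its estimated slack and non-null mass are
\[
\widehat S_i(z)=\sum_jz_j(\alpha_m\rho_{ij}-v_{ij}),\qquad \widehat T_i(z)=\sum_jz_j(\rho_{ij}-v_{ij}).
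\]
Its options form the compact convex set
\[
\Cc_i^0=\big\{(\widehat S_i(z)-2\gamma,\ \widehat T_i(z)):\ z\in[0,1]^K\big\}.
\]
Every $(x,y)\in\Cc_i^0$ has $|x|\le m^{(i)}/m+2\gamma$ and $0\le y\le m^{(i)}/m$, where $m^{(i)}=\sum_jn_{ij}$. The network aims at
\[
\mathsf{OPT}=\max\Big\{\sum_iy_i:\ (x_i,y_i)\in\Cc_i^0,\ \sum_ix_i\ge0\Big\}.
\]

\subsection{Price Aggregation Procedure}

We write $\osc$ for the maximum minus the minimum of a function. The following encoder is constructed in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:code}
Let $n\ge1$ be an integer. Every convex $2^J$-Lipschitz function $f$ on $[0,1]$ with $f(0)=0$ and $\osc f\le1$ can be encoded in $16nJ$ bits with uniform error at most $2/n^2$.
\end{lemma}

The state consists of a common price interval $[a,b]$ of length $\ell$, a common scale $\kappa$, a number $c_i$ known to node $i$ and the center, and a private set $\Cc_i$. Initially $[a,b]=[0,\Lambda]$, $\kappa=2\Lambda$, $c_i=0$, and $\Cc_i=\Cc_i^0$. The current \emph{profit function} of node $i$ is
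\[
h_i(\lambda)=\max_{(x,y)\in\Cc_i}(y+\lambda x),\qquad\lambda\in\mathbb R.
\]

\begin{itemize}\setlength\itemsep{0.4em}
\item[(1)] {\bf Report (every round).} Node $i$ finds the smallest $D_i\in\{2^d\kappa/N:d=0,1,\dots\}$ with $D_i\ge\osc_{[a,b]}(h_i(\lambda)-c_i\lambda)$. It sends $d$ and the encoding, with $n=12k$, of
\[
f_i^\circ(u)=\big(h_i(a+\ell u)-h_i(a)-c_i\ell u\big)/D_i .
\]
Undoing this normalization gives an approximation $\hat h_i$ of $h_i-h_i(a)$ on $[a,b]$, known to the node and the center.

\item[(2)] {\bf Narrow (rounds $1,\dots,Q-1$).} Let $\kappa'=\kappa/k^2$. The center divides $[a,b]$ into $30Nk^2$ equal cells. It marks the grid points at which $\sum_i\hat h_i$ is within $\kappa'/2$ of its minimum over the grid, and broadcasts the first and last marked points $a'$ and $b'$. With $\ell'=b'-a'$, the new state is $[a',b']$, $\kappa'$, and
\[
c_i'=\frac{\hat h_i(b')-\hat h_i(a')}{\ell'},\qquad \Cc_i'=\big\{(x,y)\in\Cc_i:\ |x-c_i'|\le2\kappa'/\ell'\big\}.
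\]

\item[(3)] {\bf Allocate (round $Q$).} Let $X_i$ be the interval from the left derivative of $h_i$ at $a$ to its right derivative at $b$. Node $i$ appends to its report the interval $\widehat X_i$ obtained by rounding $X_i$ outward to $\gamma\mathbb Z$. With $\hat u_i(x)=\inf_{\lambda\in[a,b]}(\hat h_i(\lambda)-\lambda x)$, the center finds
\[
\bar x\in\arg\max\Big\{\sum_i\hat u_i(x_i):\ x_i\in\widehat X_i,\ \sum_ix_i\ge0\Big\}.
\]
If this problem is infeasible, the procedure aborts with no rejections. Otherwise node $i$ receives $\bar x_i$ rounded up to $\gamma\mathbb Z$, and projects that number onto $X_i$ to obtain $\tilde x_i$.

\item[(4)] {\bf Reject locally.} Node $i$ maximizes $\widehat T_i(z)$ subject to $\widehat S_i(z)\ge\tilde x_i+2\gamma$. This is a fractional knapsack problem. The node takes all bins with $\alpha_m\rho_{ij}\ge v_{ij}$, and then the others in decreasing order of $(\rho_{ij}-v_{ij})/(v_{ij}-\alpha_m\rho_{ij})$, so that at most one bin is fractional. It rejects the p-values in the fully selected bins.
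\end{itemize}

\begin{propo}\label{prop:alloc}
For all data, the procedure is well defined, and each node sends at most $200JQk$ bits and receives at most as many. Unless the procedure aborts, there are $\tilde y_i$ with $(\tilde x_i,\tilde y_i)\in\Cc_i^0$, and $\sum_i(\tilde x_i+2\gamma)\ge\zeta/2$. If $\sum_i\max\{x:(x,y)\in\Cc_i^0\}>1/\Lambda$, then it does not abort and
\[
\sum_i\tilde y_i\ge\mathsf{OPT}-\tfrac53\Lambda\zeta .
\]
\end{propo}

\begin{proof}
By the minimax theorem, $\sum_i(y_i+\lambda x_i)$ has a saddle point on $\prod_i\Cc_i^0\times[0,\Lambda]$. Thus there are $\lambda^*$ and points $(x_i^*,y_i^*)$ maximizing $y+\lambda^*x$ over $\Cc_i^0$ such that $X^*=\sum_ix_i^*$ satisfies $X^*(\lambda-\lambda^*)\ge0$ on $[0,\Lambda]$. Put $H=\sum_ih_i$, $H^*=\sum_i(y_i^*+\lambda^*x_i^*)$, and $\phi_i(\lambda)=h_i(\lambda)-y_i^*-\lambda x_i^*$. As long as $(x_i^*,y_i^*)\in\Cc_i$ for all $i$,
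\begin{equation}\label{eq:dec}
H(\lambda)-H^*=\sum_i\phi_i(\lambda)+X^*(\lambda-\lambda^*),
\end{equation}
where every term on the right is convex, is nonnegative on $[0,\Lambda]$, and vanishes at $\lambda^*$. We show that at the start of each round:
\begin{itemize}
\item[(a)] $a<b$, $\lambda^*\in[a,b]$, $(x_i^*,y_i^*)\in\Cc_i$, and $|x-c_i|\le2\kappa/\ell$ on $\Cc_i$;
\item[(b)] $H\le H^*+\kappa$ on $[a,b]$;
\item[(c)] $\sum_i\osc_{[a,b]}(h_i(\lambda)-c_i\lambda)\le5\kappa$.
\end{itemize}
These hold initially, because $\sum_i\max_{\Cc_i^0}|x|\le1+\zeta\le2$.

Assume (a)--(c), and let $\eta=\kappa/(6k^2)$. By (a), $f_i^\circ$ has Lipschitz constant at most $2\kappa/D_i\le2^J$, so Lemma~\ref{lem:code} applies. Additive constants in $\hat h_i$ do not affect the procedure, so we may assume $|\hat h_i-h_i|\le\eta_i:=D_i/(72k^2)$ on $[a,b]$. By (c), $\sum_iD_i\le10\kappa+\kappa$, and hence $\sum_i\eta_i\le\eta$.

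By (a), each $\phi_i$ is $(4\kappa/\ell)$-Lipschitz. If $X^*\ne0$, then $\lambda^*\in\{0,\Lambda\}$ is an endpoint of $[a,b]$, and \eqref{eq:dec} at the other endpoint gives $|X^*|\le\kappa/\ell$. So $H$ is $(5N\kappa/\ell)$-Lipschitz and varies by at most $\eta$ on a cell. At both ends of a cell containing $\lambda^*$ we therefore have $\sum_i\hat h_i\le H^*+2\eta$, whereas $\sum_i\hat h_i\ge H^*-\eta$ on $[a,b]$. As $\kappa'/2=3\eta$, both ends are marked. Hence $a'<b'$ and $\lambda^*\in[a',b']$. Moreover, every marked point has $H\le H^*+6\eta=H^*+\kappa'$.

Let $p_i=\max\{\phi_i(a'),\phi_i(b')\}$. By \eqref{eq:dec}, $p_i\le\kappa'$ and $\sum_ip_i\le2\kappa'$. Also
\[
\ell'|c_i'-x_i^*|\le|\phi_i(b')-\phi_i(a')|+2\eta_i\le p_i+2\eta_i\le2\kappa',
\]
which gives (a) for the new state. Shrinking $\Cc_i$ can only decrease $h_i$, so convexity gives (b), and the new $\phi_i$ takes values in $[0,p_i]$ on $[a',b']$. The new sum in (c) is thus at most $\sum_i(2p_i+2\eta_i)\le5\kappa'$. This completes the induction.

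In round $Q$ we have $\eta=\Lambda\zeta/3$. The interval $X_i$ consists of the first coordinates of the points of $\Cc_i$ that maximize $y+\lambda x$ for some $\lambda\in[a,b]$. Let $u_i(x)=\min_{\lambda\in[a,b]}(h_i(\lambda)-\lambda x)$. Then $(x,u_i(x))\in\Cc_i$ for all $x\in X_i$, $x_i^*\in X_i$, and $u_i(x_i^*)=y_i^*$. The function $u_i$ is $\Lambda$-Lipschitz, and $|\hat u_i-u_i|\le\eta_i$. Set $\tilde y_i=u_i(\tilde x_i)$. Since $\bar x_i-\gamma\le\tilde x_i\le\bar x_i+2\gamma$, we get $\sum_i(\tilde x_i+2\gamma)\ge N\gamma=\zeta/2$.

Under the last hypothesis of the proposition, the initial $H$ has $H(\Lambda)>1\ge H(0)$, so $\lambda^*<\Lambda$. It follows that $X^*\ge0$ and $\lambda^*X^*=0$. Thus $x^*$ is feasible in step (3), and $\mathsf{OPT}\le H^*=\sum_iy_i^*$. Consequently,
\[
\sum_i\tilde y_i\ge\sum_iu_i(\bar x_i)-2N\Lambda\gamma\ge\sum_iy_i^*-2\eta-\Lambda\zeta\ge\mathsf{OPT}-\tfrac53\Lambda\zeta .
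\]

It remains to count bits. An encoding takes $192kJ$ bits. By (c), $d\le J+2$, so $d$ takes at most $kJ$ bits. Each of the three numbers exchanged in step (3) lies in $\gamma\mathbb Z\cap[-2,2]$ and takes at most $J+3+2Qk\le3JQk$ bits. A broadcast in step (2) takes at most $5kJ$ bits.
\end{proof}

\subsection{Finite-Sample Performance}

The error guarantee does not need the mixture model.

\begin{theorem}\label{thm:fdr}
Suppose that, given the node and the null status of every hypothesis, the null p-values within each node are i.i.d.\ uniform. Then, for every $m$, $k$, $Q$, and $\Lambda$, price aggregation satisfies
\[
\FDR\le\alpha\qquad\text{and}\qquad\mathbb P(\FDP>\alpha)\le\alpha/(2m).
\]
\end{theorem}

\begin{proof}
Let $m_0^{(i)}$ be the number of nulls at node $i$, and $V_{ij}$ the number of them in $I_j$. The event
\[
\mathcal E=\big\{|V_{ij}-m_0^{(i)}/K|\le\Delta\ \text{ for all }i,j\big\}
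\]
has probability at least $1-2NKe^{-L}=1-\beta$. On $\mathcal E$, we have $V_{ij}\le V_{ij'}+2\Delta\le n_{ij'}+2\Delta$ for every $j'$, and hence $V_{ij}\le mv_{ij}$. Discarding the fractional bin in step (4) increases $\widehat S_i$. So, unless the procedure aborts, Proposition~\ref{prop:alloc} gives
\begin{equation}\label{eq:cert}
\sum_{(i,j)\text{ rejected}}(\alpha_m\rho_{ij}-v_{ij})\ge\zeta/2 .
\end{equation}
Therefore $V\le\alpha_mR$ on $\mathcal E$, and $\FDR\le\alpha_m+\beta=\alpha$.
\end{proof}

To state the power bound, extend $\Vc$, $\Tc$, and $\Sc$ linearly to fractional selections $z\in[0,1]^{N\times K}$ of bins, and define
\begin{align*}
\chi_K&=\sup_\Gamma\min_z\big(|\Vc(z)-\Vc(\Gamma)|+|\Tc(z)-\Tc(\Gamma)|\big),\\
\xi_K&=K\sum_iq^{(i)}r_1^{(i)}\min_jF_i(I_j),\qquad\quad e_m=\chi_K+\xi_K+5NK\Delta/m .
\end{align*}
The quantity $e_m$ does not depend on $k$, $Q$, or $\Lambda$. Under Assumption~\ref{as:pure} it tends to zero, and it is $\Oc(m^{-1/3}\sqrt{\log m})$ if the $F_i$ also have Lipschitz densities (Lemma~\ref{lem:em} in Appendix~\ref{app:tech}).

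\begin{theorem}\label{thm:power}
Under Assumption~\ref{as:slack}, if $\Lambda\ge3/s$, then for every $m$,
\[
\pow\ge\Pc^*(\alpha)-\frac{2\Lambda}{s}\,k^{-2Q}-\frac{5e_m}{s^2}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=\zeta+e_m$. We may assume $\varepsilon<s/2$, since otherwise the right side is negative. Fix $\Gamma$ with $\Sc(\Gamma)\ge0$. Let $z$ and $z^\circ$ attain the minimum in the definition of $\chi_K$ for $\Gamma$ and $\Gamma^\circ$. Let $j_i$ minimize $F_i(I_j)$, so that $G_i(I_{j_i})\le1/K$.

Consider the event on which $\mathcal E$ holds, $n_{ij_i}\le mq^{(i)}G_i(I_{j_i})+\Delta$ for all $i$, and
\[
\sum_{i,j}w_{ij}\rho_{ij}\ge\Vc(w)+\Tc(w)-\sqrt{L/m},\qquad w\in\{z,z^\circ\}.
\]
By the Bernstein and Hoeffding inequalities, it fails with probability at most $\beta+(N+2)e^{-L}\le1/m$. On this event, $\sum_{i,j}w_{ij}v_{ij}\le\Vc(w)+\xi_K+3NK\Delta/m$. Both $\sqrt{L/m}$ and $\beta$ are at most $K\Delta/m$. Writing $\widehat S=\sum_i\widehat S_i$ and $\widehat T=\sum_i\widehat T_i$, we obtain
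\[
\widehat S(z)-\zeta\ge-\varepsilon,\qquad \widehat S(z^\circ)-\zeta\ge s-\varepsilon>1/\Lambda,\qquad \widehat T(z)\ge\Tc(\Gamma)-e_m .
\]
Hence $(1-\varepsilon/s)z+(\varepsilon/s)z^\circ$ is feasible, $\mathsf{OPT}\ge\Tc(\Gamma)-e_m-\varepsilon/s$, and the last part of Proposition~\ref{prop:alloc} applies.

A fractional bin at node $i$ has $\rho_{ij}<\bar v_i/\alpha_m\le2\bar v_i/s$. Since $K^3>m/8$, we have $1/K\le2K\Delta/m$, and so $\sum_i\bar v_i\le1/K+2N\Delta/m\le e_m$. Discarding the fractional bins thus reduces $\widehat T$ by at most $2e_m/s$. Using $V_{ij}\le mv_{ij}$ and $1/s\le\Lambda/3$, we find that on the above event
\[
\frac{R-V}m\ge\mathsf{OPT}-\frac53\Lambda\zeta-\frac{2e_m}s\ge\Tc(\Gamma)-2\Lambda\zeta-\frac{4e_m}s .
\]
Now take expectations and apply \eqref{eq:pow}, noting that $1/m+1/(2\sqrt m)\le e_m$. Dividing by $r_1^*\ge s$ and taking the supremum over $\Gamma$ finishes the proof.
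\end{proof}

\begin{corollary}
Take $Q=1$ and $\Lambda=k=k_m$, where $k_m\to\infty$ arbitrarily slowly. Then price aggregation uses one round and $\Oc(k_m)$ bits per node, and $\FDR\le\alpha$ for every $m$. Moreover, $\liminf_m\pow\ge\Pc^*(\alpha)$ for every model in $\bigcup_{s>0}\Mc_s$.
\end{corollary}

No knowledge of $s$ is needed here. Alternatively, $k=2$, $Q=\lceil\log_2m\rceil$, and $\Lambda=m$ make the communication term in Theorem~\ref{thm:power} $\Oc(1/m)$ with $\Oc(\log m)$ bits per node.

\begin{remark}
Suppose that, as in~\cite{PX}, consistent estimators $\hat r_0^{(i)}$ are given in place of Assumption~\ref{as:pure}. Take $\bar v_i=\hat r_0^{(i)}m^{(i)}/(mK)$, so that $\sum_{i,j}|V_{ij}/m-\bar v_i|=o_p(1)$. For fixed $k$, $Q$, and $\Lambda\ge3/s$, the margin in \eqref{eq:cert} then gives $\limsup_m\FDR\le\alpha$. The proof of Theorem~\ref{thm:power}, with $o_p(1)$ errors, gives $\liminf_m\pow\ge\Pc^*(\alpha)-2\Lambda k^{-2Q}/s$.
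\end{remark}

\section{Optimality: Bits Versus Rounds}\label{sec:opt}

We now show that no protocol makes essentially better use of its bits and rounds.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $0<s\le\alpha(1-\alpha)/(128N)$. For all integers $B\ge Q\ge1$,
\[
\frac{\alpha(1-\alpha)^3}{10^8N}\left(\frac{Q}{2^{14}B}\right)^{2Q}\ \le\ \Lc(B,Q)\ \le\ \frac6{s^2}\left(\frac{400\lceil\log_2(2N)\rceil\,Q}{B}\right)^{2Q}.
\]
The upper bound holds for every $s>0$ and is achieved with $\FDR\le\alpha$ at every $m$. The lower bound holds even if $q^{(i)}=1/N$, the $F_i$ have bounded nonincreasing densities, and each node knows its own $r_0^{(i)}$ and $F_i$.
\end{theorem}

\begin{proof}
If $B<400JQ$, the upper bound is met by rejecting nothing. Otherwise take $\Lambda=3/s$ and $k=\lfloor B/(200JQ)\rfloor\ge B/(400JQ)$. Then apply Proposition~\ref{prop:alloc}, Theorems~\ref{thm:fdr} and~\ref{thm:power}, and Lemma~\ref{lem:em}. For the lower bound, see Appendix~\ref{app:lower}.
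\end{proof}

\begin{corollary}
Fix $\alpha$, $N$, and $s$ as in Theorem~\ref{thm:main}. For all sufficiently small $\delta$, the least $B$ with $\Lc(B,Q)\le\delta$ is
\[
\Theta\big(Q\,\delta^{-1/(2Q)}\big)\ \text{ if }Q\le\log(1/\delta),\qquad \Theta\big(\log(1/\delta)\big)\ \text{ if }Q>\log(1/\delta).
\]
The constants do not depend on $Q$ or $\delta$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}, using at most $\log(1/\delta)$ rounds. For necessity, if $B\ge Q$, the theorem gives $B\gtrsim Q\delta^{-1/(2Q)}\ge\log(1/\delta)$. If $B<Q$, at most $B$ rounds are nonempty, and the theorem with $B\vee1$ bits and rounds gives $B\gtrsim\log(1/\delta)$. In this case $Q\gtrsim\log(1/\delta)$, so $\delta^{-1/(2Q)}$ is bounded and the claim follows again.
\end{proof}

\begin{remark}
Suppose the message lengths may depend on the data, with at most $B$ bits per node in total. Padding each message to $B+1$ bits gives a $(Q(B+1),Q)$-protocol. So for each fixed $Q$, order $\delta^{-1/(2Q)}$ bits remain necessary.
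\end{remark}

\section{Conclusion}

We have determined, up to constant factors, the number of bits with which a fixed network can approach the oracle power under FDR control, for every number of rounds. This number does not grow with the number of hypotheses, and finite-sample control does not change its order. Our results are theoretical. The constants are not optimized and the confidence bounds are conservative, so we do not claim an advantage over~\cite{PX,P26} at moderate sample sizes. The sharp dependence on $N$ and $s$ remains open.

\appendices

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
First let $f$ be convex and $1$-Lipschitz on $[0,1]$ with $f(0)=0$. Consider its Moreau envelope
\[
M(u)=\min_{v\in[0,1]}\{f(v)+(u-v)^2/2\}.
\]
The function $M$ is convex. So is $u^2/2-M(u)$, which is a maximum of affine functions. Also $M(u)=u^2/2$ for $u\le-1$.

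Put $Z_j=\lfloor n^2M(-1+j/n)\rfloor$ for $-1\le j\le3n$. The values $Z_{-1}$ and $Z_0$ do not depend on $f$. Before rounding, the second differences lie in $[0,1]$, so those of $(Z_j)$ lie in $\{-1,0,1,2\}$. Hence $6n$ bits determine all the $Z_j$. Linear interpolation overestimates $M$ by at most $1/(8n^2)$, and rounding lowers it by less than $1/n^2$. We thus recover $M$ on $[-1,2]$ to within $1/n^2$. The same accuracy for $f$ follows from
\[
f(v)=\max_{u\in[-1,2]}\{M(u)-(u-v)^2/2\}.
\]
Here ``$\ge$'' is immediate, and equality is attained at $u=v+p$, where $p\in[-1,1]$ is a subgradient of $f$ at $v$.

For general $f$, cut $[0,1]$ at the points $2^{-j}$ and $1-2^{-j}$, $1\le j\le J$, into $2J$ pieces. On each piece, $|f'|$ is at most the reciprocal of its length. For the two outer pieces, this is the Lipschitz assumption. Every other piece is at least its own length away from $0$ and $1$, so the bound follows from convexity and $\osc f\le1$. On each piece, send the value at the left endpoint to within $1/n^2$, which takes $2n$ bits because $2n^2+1\le4^n$. Then encode the rescaled increment with $6n$ bits as above. The total is $16nJ$ bits.
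\end{proof}

\begin{lemma}\label{lem:em}
Under Assumption~\ref{as:pure}, $e_m\to0$. If, in addition, the $F_i$ have Lipschitz densities, then $e_m=\Oc(m^{-1/3}\sqrt{\log m})$.
\end{lemma}

\begin{proof}
We have $K\Delta/m=\Oc(m^{-1/3}\sqrt{\log m})$. Every Borel set can be approximated in the measure $\nu+F_i$ by finite unions of dyadic intervals. So the minimum in $\chi_K$ tends to zero for each $\Gamma$. It is a $1$-Lipschitz function of $(\Vc(\Gamma),\Tc(\Gamma))\in[0,1]^2$ in the $\ell_1$ norm, so the convergence is uniform and $\chi_K\to0$.

The quantity $K\min_jF_i(I_j)$ is nonincreasing along powers of two. If its limit is $c$, then $F_i\ge c\nu$ on dyadic intervals, and hence on Borel sets. Thus $c=0$ and $\xi_K\to0$.

A pure Lipschitz density has minimum zero, which gives $\xi_K=\Oc(1/K)$. For Lipschitz densities, the choice $z_{ij}=K\nu(\Gamma^{(i)}\cap I_j)$ gives $\chi_K=\Oc(1/K)$.
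\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

Consider a sequence of $(B,Q)$-protocols with asymptotic FDR control on $\Mc_s$. There are finitely many schedules, so we pass to a subsequence along which $(B_1,\dots,B_Q)$ is constant. We first construct a two-party estimation problem that is hard for this schedule. We then show that a powerful testing protocol solves it.

\subsection{Nested Curves}

A \emph{curve} is an increasing piecewise linear bijection of $[0,1]$ with slopes in $[1/2,2]$. Two curves $p_1,p_2$ determine unique \emph{shares} $u_1^*,u_2^*\in(0,1)$ through
\[
u_1^*+u_2^*=1,\qquad p_1(u_1^*)=p_2(u_2^*).
\]
Let $B_0=0$, $k_t=1024(B_{t-1}+B_t+1)$ for $1\le t\le Q$, $k_{Q+1}=2$, and $w_t=1/(3k_t)$.

We define \emph{lists} and \emph{pointers}, each with an associated curve, by downward induction on the level $t$. At level $Q+2$ there is one list and one pointer, and both have the identity curve. At level $t\le Q+1$, let $a_j=1/3+(j-1)w_t$ for $1\le j\le k_t$.
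\begin{itemize}
\item A list is a $k_t$-tuple of pointers of level $t+1$, with curves $p^1,\dots,p^{k_t}$. Its curve is the identity outside $[1/3,2/3]$, and maps $a_j+w_tu$ to $a_j+w_tp^j(u)$ for $u\in[0,1]$.
\item A pointer consists of an index $j\le k_t$ and a list of level $t+1$, with curve $\tilde p$. Its curve maps $1-a_j-w_t+w_tu$ to $a_j+w_t\tilde p(u)$ for $u\in[0,1]$, and is linear on the two remaining intervals.
\end{itemize}
The new slopes are $1$, $a_j/(1-a_j-w_t)$, and the reciprocal of the latter. All lie in $[1/2,2]$. If $p^j$ and $\tilde p$ have shares $u$ and $1-u$, then the list and the pointer have shares
\begin{equation}\label{eq:share}
a_j+w_tu\qquad\text{and}\qquad1-a_j-w_t+w_t(1-u).
\end{equation}

\begin{lemma}\label{lem:curves}
Give party 1 a uniformly random list of level $1$, and party 2 an independent uniformly random pointer of level $1$. Suppose they simultaneously exchange $B_t$ bits in round $t\le Q$, possibly using shared randomness, and party $i$ then outputs an estimate $\hat u_i$ of its share. Then
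\[
\E\sum_{i=1}^2(\hat u_i-u_i^*)^2\ge\frac1{180}\left(\frac Q{2^{14}B}\right)^{2Q}.
\]
\end{lemma}

\begin{proof}
By conditioning on the randomness, we may assume that the protocol is deterministic. Let $\mathsf L_1,\mathsf P_1$ be the inputs. Recursively write $\mathsf P_t=(j_t,\mathsf L_{t+1})$, and let $\mathsf P_{t+1}=\mathsf L_t(j_t)$ be the $j_t$-th entry of $\mathsf L_t$. The two parties thus swap roles at each level. Let the history $\Hc_t$ consist of the messages of the first $t$ rounds and the indices $j_1,\dots,j_t$. Each item is a function of one input and of earlier items. Hence the two inputs are independent given $\Hc_t$.

For a random element $Z$ of a finite set $\Omega$, let $\df(Z)$ be $\log|\Omega|$ minus the entropy of $Z$ in nats. This is its relative entropy with respect to the uniform law. Write $\df(Z\mid Y)$ for the same quantity under the conditional law, viewed as a function of $Y$. The chain rule gives
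\[
\sum_j\df(Z_j)\le\df(Z_1,\dots,Z_n),\qquad \E\df(Z_2\mid Z_1)\le\df(Z_1,Z_2),
\]
and $\E\df(Z\mid Y)\le\df(Z)+b$ when $Y$ is a $b$-bit message.

Call $\Hc_{t-1}$ \emph{good} if, conditionally on it,
\[
\df(\mathsf P_t)\le1/32\qquad\text{and}\qquad\df(\mathsf L_t)\le4(B_{t-1}+1).
\]
The empty history is good. Fix $t\le Q$ and condition on a good $\Hc_{t-1}$. Let $Y$ and $Y'$ be the round-$t$ messages of the holders of $\mathsf L_t$ and $\mathsf P_t$, respectively. Then
\[
\sum_{j=1}^{k_t}\E\df(\mathsf L_t(j)\mid Y)\le4(B_{t-1}+1)+B_t\le k_t/256 .
\]
For a uniform index $j$ independent of $Y$, Markov's inequality shows that $\df(\mathsf L_t(j)\mid Y)>1/32$ with probability at most $1/8$. The actual index $j_t$ is independent of $Y$. By Pinsker's inequality, its law is within total variation distance $1/8$ of uniform. Since $(Y',j_t)$ is independent of $(\mathsf L_t,Y)$, it follows that $\df(\mathsf P_{t+1}\mid\Hc_t)>1/32$ with probability at most $1/4$.

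By the same independence,
\[
\E\df(\mathsf L_{t+1}\mid\Hc_t)=\E\df(\mathsf L_{t+1}\mid Y',j_t)\le\E\df(\mathsf P_t\mid Y')\le B_t+1 .
\]
So $\df(\mathsf L_{t+1}\mid\Hc_t)>4(B_t+1)$ with probability at most $1/4$. Therefore $\Hc_t$ is good with conditional probability at least $1/2$, and $\Hc_Q$ is good with probability at least $2^{-Q}$.

Condition on a good $\Hc_Q$. By Pinsker's inequality, each of the two values of $j_{Q+1}$ has probability at least $3/8$. This index is independent of the output of the holder of $\mathsf L_{Q+1}$. By \eqref{eq:share}, it selects that party's share from two values at distance $\frac16\prod_{t\le Q}w_t$. The conditional mean squared error is at least the conditional variance, and so at least
\[
\frac{15}{64}\cdot\frac1{36}\prod_{t\le Q}w_t^2\ge\frac1{180}\prod_{t\le Q}w_t^2 .
\]
Finally, the AM-GM inequality gives $\prod_{t\le Q}3k_t\le(3072(2B+Q)/Q)^Q\le(9216B/Q)^Q$, and $9216\sqrt2<2^{14}$.
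\end{proof}

\subsection{From Curves to Testing Problems}

Put
\[
\bar\alpha=1-\alpha,\qquad\theta=\frac{\bar\alpha^2}{64},\qquad\omega=\frac{\alpha\bar\alpha}{128N},\qquad W=\frac{2\omega}{\bar\alpha}\le\frac1{64N}.
\]
Given curves $p_1,p_2$, define for $i=1,2$ and $u\in[0,1]$
\[
\sigma_i(u)=1-2\theta+\theta p_i(u),\qquad \varrho_i(u)=\frac1{2N}+\omega\int_0^u\frac{dv}{\sigma_i(v)-\alpha}.
\]
Since $\bar\alpha/2\le\sigma_i-\alpha\le1$, we have $\omega\le\varrho_i'\le W$ and $\varrho_i(1)<1/N$.

For every node, define a nondecreasing function $\psi_i$ on $[0,\infty)$ as follows. On $[0,1/(2N)]$ it equals $\alpha-2\omega>0$. For $i=1,2$, set $\psi_i(\varrho_i(u))=\sigma_i(u)$ for $0<u\le1$. Everywhere else it equals $1$. With $\Psi_i(\rho)=\int_0^\rho\psi_i$, consider the model
\[
q^{(i)}=\frac1N,\qquad r_0^{(i)}=N\Psi_i(1/N),\qquad G_i\Big(\Big[0,\frac{\Psi_i(\rho)}{\Psi_i(1/N)}\Big]\Big)=N\rho\quad(0\le\rho\le1/N).
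\]
At the point indexed by $\rho$, the density of $G_i$ is $g_i=r_0^{(i)}/\psi_i(\rho)$. Hence $f_i=(g_i-r_0^{(i)})/r_1^{(i)}$ is a bounded nonincreasing probability density. It vanishes near $1$, so it is pure. The local false discovery rate $\lfdr=r_0^{(i)}/g_i(P)$ of a p-value $P$ at node $i$ is distributed as $\psi_i(U/N)$, with $U$ uniform on $[0,1]$.

A threshold region at node $i$ that captures a fraction $\rho$ of all hypotheses in the network has null mass $\Psi_i(\rho)$. Taking $\rho=1/(2N)$ at every node gives slack $\omega\ge s$. So the model belongs to $\Mc_s$.

Let $\rho_i^*=\varrho_i(u_i^*)$ for $i=1,2$, and $\rho_i^*=1/(2N)$ for $i\ge3$. Set
\[
\rho^*=\sum_i\rho_i^*\ge\frac12,\qquad\tau=\sigma_1(u_1^*)=\sigma_2(u_2^*),\qquad\mu=\frac{(1-\tau)\rho^*}{\tau-\alpha}\le\frac{\bar\alpha\rho^*}{16}.
\]
The corresponding threshold regions have slack $\omega-\omega(u_1^*+u_2^*)=0$. Therefore
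\begin{equation}\label{eq:oracle}
\sum_i\Psi_i(\rho_i^*)=\alpha\rho^*,\qquad r_1^*\Pc^*(\alpha)\ge\bar\alpha\rho^* .
\end{equation}

\subsection{Loss of Power Controls the Error in the Shares}

Run the protocol in this model. Let $m\rho_i$ be the number of rejections at node $i$, and let $\rho=\sum_i\rho_i\le1$. Let $m\bar v$ be the sum of $\lfdr$ over all rejected hypotheses. Conditioning on the data and the randomness of the protocol gives $\FDR=\E(\bar v/\rho)$, with $0/0=0$, and $\E(R-V)/m=\E(\rho-\bar v)$. Define
\[
\Phi(\rho,v)=\bar\alpha\rho^*-(\rho-v)+\mu\,(v/\rho-\alpha).
\]
By \eqref{eq:pow} and \eqref{eq:oracle},
\begin{equation}\label{eq:lag}
\E\,\Phi(\rho,\bar v)\le r_1^*\big(\Pc^*(\alpha)-\pow\big)+\mu(\FDR-\alpha)+\frac1{2\sqrt m}.
\end{equation}
Next let
\[
E_m=\sum_i\sup_{t\in[0,1]}\bigg|\frac1m\sum_{\text{node }i}(t-\lfdr)_+-\int_0^{1/N}(t-\psi_i)_+\bigg| ,
\]
where the inner sum is over the hypotheses at node $i$. The summands are bounded and $1$-Lipschitz in $t$, so $\E E_m\to0$ by the law of large numbers. Apply $\lfdr\ge t-(t-\lfdr)_+$ to each rejection at node $i$, with $t=\psi_i(\rho_i)$. For this $t$, we have $t\rho_i-\int_0^{1/N}(t-\psi_i)_+=\Psi_i(\rho_i)$. Hence
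\begin{equation}\label{eq:v0}
\bar v\ge v_0-E_m,\qquad\text{where }v_0=\sum_i\Psi_i(\rho_i).
\end{equation}

For $i=1,2$, let $\hat u_i$ be such that $\varrho_i(\hat u_i)$ is the projection of $\rho_i$ onto $[\varrho_i(0),\varrho_i(1)]$. We claim that, for every outcome,
\begin{equation}\label{eq:key}
\Phi(\rho,\bar v)\ge\frac{\theta\omega}{32}\sum_{i=1}^2(\hat u_i-u_i^*)^2-2E_m .
\end{equation}

Case I: $\rho<3\rho^*/4$. Using \eqref{eq:v0}, $v_0\ge(\alpha-2\omega)\rho$, and $\bar v/\rho\ge0$, we get
\[
\Phi(\rho,\bar v)+E_m\ge\rho^*\Big(\frac{\bar\alpha}4-\frac{3\omega}2-\frac{\bar\alpha}{16}\Big)\ge\frac{\bar\alpha}{16}\ge\frac{\theta\omega}{16},
\]
which implies \eqref{eq:key}.

Case II: $\rho\ge3\rho^*/4$. Here $\Phi(\rho,\cdot)$ is increasing with slope $1+\mu/\rho\le2$, so $\Phi(\rho,\bar v)\ge\Phi(\rho,v_0)-2E_m$. Put $d_i=\rho_i-\rho_i^*$, $d=\sum_id_i$, and
\[
A_i=\int_{\rho_i^*}^{\rho_i}(\psi_i-\tau)\ge0,\qquad A=\sum_iA_i .
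\]
By \eqref{eq:oracle}, $v_0=\alpha\rho^*+\tau d+A$. Substituting this and the definition of $\mu$ yields
\begin{equation}\label{eq:id}
\rho\,\Phi(\rho,v_0)=(\rho+\mu)A-(1-\tau)d^2 .
\end{equation}
The negative term reflects what a protocol could gain by randomizing its number of rejections. We show that the first term dominates it.

For $i=1,2$, the slopes of $p_i$ are at least $1/2$, $\varrho_i'\le W$, and $1-\tau\le2\theta$. Off the range of $\varrho_i$, we have $|\psi_i-\tau|\ge1-\tau$. Hence
\[
|\psi_i(x)-\tau|\ge(1-\tau)\min\Big\{1,\frac{|x-\rho_i^*|}{4W}\Big\},\qquad\text{and so}\qquad A_i\ge\frac{(1-\tau)d_i^2}{|d_i|+8W}.
\]
For $i\ge3$, we have $A_i\ge(1-\tau)|d_i|$. The Cauchy-Schwarz inequality and $16W\le1/8$ now give
\[
A\ge(1-\tau)\frac{(\sum_i|d_i|)^2}{\sum_i|d_i|+1/8}\ge\frac{(1-\tau)d^2}{|d|+1/8}.
\]
In the present case $\rho-|d|\ge\rho^*/2\ge1/4$. So \eqref{eq:id} gives $\rho\,\Phi(\rho,v_0)\ge(\rho-|d|-1/8)A\ge A/8$, and hence $\Phi(\rho,v_0)\ge A/8$. Finally, the substitution $x=\varrho_i(u)$ and the bound $\varrho_i'\ge\omega$ show that $A_i\ge\theta\omega(\hat u_i-u_i^*)^2/4$ for $i=1,2$. This proves \eqref{eq:key}.

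\subsection{Completing the Proof}

Draw $p_1,p_2$ as in Lemma~\ref{lem:curves}. The two parties can simulate the network. The node sizes, the data of nodes $3,\dots,N$, and the randomness of the protocol are independent of the curves, and can be treated as shared randomness. Party $i$ knows $r_0^{(i)}$ and $F_i$, and samples the data of node $i$. In round $t$, the parties exchange the $B_t$-bit messages of their nodes, after which both can compute the center's replies. At the end, party $i$ computes $\hat u_i$ from $\rho_i$ and $p_i$.

By Lemma~\ref{lem:curves} and \eqref{eq:key}, the average of $\E\,\Phi(\rho,\bar v)$ over our finite family of models is at least
\[
\frac{\theta\omega}{5760}\left(\frac Q{2^{14}B}\right)^{2Q}-o(1).
\]
So one fixed model in the family satisfies this bound along a further subsequence. For that model, apply \eqref{eq:lag} with $\limsup_m\FDR\le\alpha$ and $r_1^*\le1$. Since $\theta\omega/5760\ge\alpha\bar\alpha^3/(10^8N)$, the lower bound follows. \qed

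\end{document}
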